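\documentclass[12pt]{llncs}

\usepackage{times}
\usepackage{mathtools}
\usepackage{amssymb}

\newcommand{\APA}{\textsf{APA}}
\newcommand{\Rp}{\ensuremath{R_{\mathbf{p}}}}
\newcommand{\qinit}{\ensuremath{q_{\mathbf{0}}}}
\newcommand{\qend}{\ensuremath{q_{\mathbf{f}}}}
\newcommand{\FAIR}{\mathsf{FAIR}}
\newcommand{\NSPACE}{\mathsf{NSPACE}}
\newcommand{\op}[1]{\mathsf{#1}}

\begin{document}
\title{The Exact Power of the Minsky Encoding into Abstract Persuasion Argumentation\\ under Bounded Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In Arisaka's encoding of Minsky machines into Abstract Persuasion Argumentation (\APA), an instruction may move its counter several times or not at all. We determine what the encoding can compute without false acceptance when no class of persuasions is passed over $B$ times in a row, for any fixed $B\ge2$. For space-constructible $S\ge\log n$, non-deterministic machines with counters up to $2^{2^{2^{O(S)}}}$ accept exactly $\NSPACE(S)$. A counter bounded by $N$ is thus worth $\Theta(\log\log\log N)$ bits of work space, against $\Theta(\log N)$ under exact updates.
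\end{abstract}

\section{Introduction}
Abstract Persuasion Argumentation \cite{AS18} adds dynamics to Dung's frameworks \cite{Dung95}: an argument may bring another into view, or convert it into a third. Arisaka \cite{Ar19} asked whether so small an extension is enough for arbitrary computation, and gave an encoding under which every run of a two-counter Minsky machine has a matching \APA{} run. The encoding has other runs too. Any non-empty set of enabled persuasions may fire, so the control may advance before the counter has moved, or after it has moved many times. If none of these runs is allowed to accept wrongly, only regular languages remain (Proposition~\ref{prop:free}).

In this work, we determine the power of the same encoding when the asynchrony is bounded, in the spirit of partial synchrony \cite{DLS88}. A long loop then changes a counter by an amount that an adversary controls up to a constant factor. Theorem~\ref{thm:main} supplies the middle line of the following table, which is for a constant number of counters bounded by $N$.
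\begin{center}
\begin{tabular}{l@{\qquad}l}
Scheduling & Equivalent work space\\\hline
synchronous & $\Theta(\log N)$\\
boundedly fair & $\Theta(\log\log\log N)$\\
unrestricted & $O(1)$
\end{tabular}
\end{center}
Bounded asynchrony therefore preserves Turing-completeness and costs exactly two exponentials. The cost is the same if the adversary can only double an arbitrarily small fixed fraction of the updates. The theorem can be read as one about counter machines with imprecise updates. It makes no claim about other encodings into \APA.

Unbounded update errors are studied in lossy counter machines \cite{Mayr03} and in qualitative numerical planning \cite{SZIG11,BG20}, where they make basic problems decidable. Robustness has been related to decidability and to space for systems whose state is perturbed by a small amount, with precision as the resource \cite{AB01,BSR15,BB23}. Here the relative error is fixed and idle counters are undisturbed. The closest result we know is Soloveichik's \cite{Sol08}: reaction networks that tolerate a fixed relative error in their rates can be simulated with only polylogarithmic dependence on molecular counts. That result, like approximate counting \cite{Mor78}, keeps a number up to a constant factor, and would suggest $\log\log N$ bits. The third logarithm appears because the adversary can also distort the \emph{logarithms} of the counters by a small relative amount, consistently along a whole run.

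Section~\ref{sec:sim} gives the simulation. Section~\ref{sec:scale} shows how to distort a run, and Sections~\ref{sec:comp} and~\ref{sec:alg} turn this into a small-space algorithm.

\section{Technical Backgrounds}
\textbf{Minsky machines.} A machine \cite{Minsky67} has $k$ counters, initially $0$, an initial state $\qinit$ and an accepting state $\qend\ne\qinit$. An \emph{increment} $(q,i,q',\epsilon)$ adds $1$ to counter $i$ and goes from $q$ to $q'$. A \emph{test} $(q,i,q',q'')$ takes its \emph{zero exit} to $q'$ if counter $i$ is $0$; otherwise it subtracts $1$ and takes its \emph{non-zero exit} to $q''$. Machines may be non-deterministic. The input is on a two-way read-only tape: each instruction is guarded by the scanned symbol and may move the head. For a fixed input of length $n$ we absorb the head position into the state, which leaves $O(n+1)$ states and no tape. Logarithms are to base $2$, and $\exp_3(t)=2^{2^{2^t}}$.

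For $S\ge\log n$, machines with counters bounded by $2^{O(S)}$ accept exactly $\NSPACE(S)$, and deterministic ones exactly $\mathsf{DSPACE}(S)$, by the usual coding of tapes as numbers \cite{FMR68}.

\medskip\noindent\textbf{The \APA{} encoding.} The encoding of \cite{Ar19} has no attacks or inducements, so we only recall conversions. A state is a set of visible arguments. A conversion $(a,b,c)\in\Rp$ is \emph{enabled} if $a$ and $b$ are visible. A transition fires a non-empty set of enabled conversions, removing their $b$'s and then adding their $c$'s.

The arguments are $\sigma^Q(q)$ for states $q$, $\sigma^i(n)$ for $i\le k$ and $n\in\mathbb N$, and $\sigma^{\mathcal I}(\iota),\sigma^{\mathcal Ic}(\iota)$ for instructions $\iota$. Initially $\sigma^Q(\qinit)$, all $\sigma^i(0)$ and all $\sigma^{\mathcal I}(\iota)$ are visible. An instruction $\iota$ from $q$ on counter $i$ contributes the following conversions, which we sort into $2k+1$ \emph{classes}.
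\begin{description}
\item[control:] $(\sigma^{\mathcal I}(\iota),\sigma^Q(q),\sigma^{\mathcal Ic}(\iota))$, and $(\sigma^i(n),\sigma^{\mathcal Ic}(\iota),\sigma^Q(p))$ where $p$ is the successor that $\iota$ prescribes for the value $n$.
\item[up$_i$:] $(\sigma^{\mathcal Ic}(\iota),\sigma^i(n),\sigma^i(n+1))$, if $\iota$ is an increment.
\item[down$_i$:] $(\sigma^{\mathcal Ic}(\iota),\sigma^i(n+1),\sigma^i(n))$, if $\iota$ is a test.
\end{description}
Where several instructions leave a state, we require a run to select just one. For deterministic machines this is no restriction.

\medskip\noindent\textbf{Fairness and acceptance.} A class is \emph{passed over} by a transition if it has an enabled member but fires none. A run is \emph{$B$-fair} if no class is passed over at $B$ consecutive ones of the transitions at which it is enabled. The $1$-fair runs are the runs of the machine. Every run is $\infty$-fair.

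A machine \emph{accepts $L$ $B$-safely within $N$} if, on each $u\in L$, some $1$-fair run reaches $\sigma^Q(\qend)$ with counters at most $N(|u|)$, and on each $u\notin L$, no $B$-fair run reaches $\sigma^Q(\qend)$. Let $\FAIR_B(N)$ be the class of such $L$.

\begin{proposition}\label{prop:free}
Every language in $\FAIR_\infty(N)$ is regular, whatever $N$ is.
\end{proposition}
\begin{proof}
In a run, each non-zero exit on counter $i$ is preceded by an increment of $i$ with no zero exit on $i$ in between. Every control path with this property comes from a run: move once at increments, not at all at non-zero exits, and down to $0$ before zero exits. So a two-way finite automaton accepts $L$. \qed
\end{proof}

\begin{theorem}[Exact power]\label{thm:main}
For $2\le B<\infty$ and space-constructible $S\ge\log n$,
\[\FAIR_B(\exp_3(O(S)))=\NSPACE(S).\]
For deterministic machines, the class lies between $\mathsf{DSPACE}(S)$ and $\NSPACE(S)$. With the bound $\exp_3(n^{O(1)})$, both kinds of machine give $\mathsf{PSPACE}$.
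\end{theorem}

\section{Encoding of Exact Counters into Fair Runs}\label{sec:sim}
\begin{theorem}[Simulation]\label{thm:sim}
For every finite $B$ and $k$-counter machine $M$ there is a $(2k+10)$-counter machine $M_B$, deterministic if $M$ is, whose $B$-fair runs all simulate $M$ instruction by instruction, with the same choices available. While the counters of $M$ are at most $m\ge1$, those of $M_B$ are at most $2^{2^{O(m^2)}}$.
\end{theorem}
\begin{proof}
We build macros whose guarantees hold in every $B$-fair run. Constants depend only on $B$. The control keeps track of renamings of counters. Put $\kappa=B^2$.

\medskip\noindent\textbf{Single moves.} The macro $\op{inc}\,x$ consists of $B$ increments, and adds between $1$ and $\kappa$. The macro $\op{dec}\,x$ runs a test, and \emph{fails} on the zero exit; otherwise it runs $B-1$ more tests and \emph{succeeds}. It removes at most $\kappa$, a success removes at least $1$, and a failure leaves $0$. Repeating it until failure clears $x$, after between $x/\kappa-1$ and $x$ successes.

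\medskip\noindent\textbf{Scanning.} Call $|x|=\log(x+2)$ the \emph{size} of $x$. The next macro reads a size while changing it only additively. It has two private counters $y,z$, initially $0$, and a body $P$ that does not touch $x,y,z$. Define $\op{scan}(x)\{P\}$ as follows.
\begin{enumerate}
\item Run $\op{inc}\,y$ $2\kappa$ times.
\item Run $P$. While $\op{dec}\,y$ succeeds, run $\op{inc}\,z$ $4\kappa$ times and $\op{dec}\,x$ once, jumping to 3 if the latter fails. When $\op{dec}\,y$ fails, exchange the names $y,z$ and repeat 2.
\item Clear $y$ and $z$, running $\op{inc}\,x$ $6\kappa^2$ times for each $\op{dec}$ attempted.
\end{enumerate}
Let $x_0$ be the initial value of $x$, let $y_j$ be the value of $y$ at the start of the $j$th pass through 2, and let pass $p$ be the last. A completed pass has between $y_j/(2\kappa)$ and $y_j$ iterations, so $2y_j\le y_{j+1}\le4\kappa^2y_j$. Thus $x_0\le\kappa\sum_jy_j\le2\kappa y_p$, and $x_0\ge y_{p-1}/(2\kappa)$ if $p>1$. Hence $y_p=\Theta(x_0+2)$ and $p=\Theta(|x_0|)$. On entering 3 we have $y_p\le y+z=O(y_p)$, so the final $x$ is $O(y_p)$ and at least $6\kappa y_p\ge2x_0+2$. We conclude that
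\begin{center}
$\op{scan}(x)\{P\}$ runs $P$ $\Theta(|x|)$ times and adds between $1$ and $O(1)$ to $|x|$.
\end{center}

\noindent\textbf{Arithmetic on sizes.} Write $\op{up}(x)$ for $\op{scan}(x)\{\}$. Let $d$ be a cleared counter.
\begin{itemize}
\item $\op{dbl}(b)$ scans $b$, running $\op{up}(d)$ a large constant number of times per pass. It then clears $b$ and exchanges the names $b,d$. This multiplies $|b|$ by a factor between $2$ and $O(1)$.
\item $\op{mul}(b,w)$ runs $\op{scan}(w)\{\op{scan}(b)\{\op{up}(d)\}\}$, clears $b$ and exchanges $b,d$. The $j$th inner scan sees size $|b|+\Theta(j-1)$, so the new size of $b$ is $\Theta(|w|(|b|+|w|))$.
\item $\op{cmp}(a,b)$ runs $\op{scan}(a)\{\op{inc}\,d\}$ and $\op{scan}(b)\{\op{dec}\,d\}$, notes whether a $\op{dec}\,d$ failed, and clears $d$. This identifies the larger size whenever the sizes differ by a large enough constant factor.
\end{itemize}
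If $b$ starts at $0$ and $|w|$ stays in $[W,3W]$, then after $j\ge1$ multiplications
\begin{equation}\label{eq:pow}
|b|=2^{\pm O(j)}\,W^{j+1}.
\end{equation}

\noindent\textbf{Exact counters.} Take constants $D'\gg D\gg1$. A pair $(w,a)$ \emph{codes} $n$ if, for some $W\in[2^{D(n+1)},2^{D'(n+1)}]$,
\[W\le|w|\le2W\qquad\text{and}\qquad W^{2n+3-1/4}\le|a|\le W^{2n+3+1/4}.\]
To \emph{read} the code with a body $P$, clear $b$ and run $\op{mul}(b,w)$ once. Then repeat: multiply twice more, stop if $\op{cmp}(a,b)$ finds $b$ larger, and otherwise run $P$. During $O(n+1)$ iterations $|w|$ and $|a|$ grow by $O(n+1)\le W$. By (\ref{eq:pow}), for $j\le n+1$ the $j$th comparison sees $|b|=W^{2j+2\pm1/4}$. So $P$ runs exactly $n$ times, on a first and also on a second reading.

To simulate an instruction, take cleared counters $w',a'$ and read the code twice. Use the first reading to apply $\op{dbl}(w')$ exactly $D(n+2)$ times and to learn whether $n=0$. This determines the next state and the change from $n$ to the new value $n'$. As $n'+1\le n+2\le3(n'+1)$, the resulting size $W'$ of $w'$ is in the range required for $n'$. Use the second reading to apply $\op{mul}(a',w')$ exactly $2n'+2$ times. By (\ref{eq:pow}), $(w',a')$ codes $n'$. Clear the old pair and exchange names. The initial codes of $0$ are built in the same way without reading.

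All sizes are $2^{O((n+1)^2)}$. Besides the $k$ pairs we use $b,d,w',a'$ and six counters for three nested scans. \qed
\end{proof}
Taking $m=2^{O(S)}$ puts $\NSPACE(S)$ and $\mathsf{DSPACE}(S)$ inside the respective classes of Theorem~\ref{thm:main}. The rest of the paper proves the converse.

\section{Rescaling of Runs}\label{sec:scale}
Fix a control graph with at most $s$ vertices. Its edges are labelled $+_i$ (increment), $-_i$ (non-zero exit) or $0_i$ (zero exit).

\medskip\noindent\textbf{Real runs.} Let $I\subseteq\{1,\dots,k\}$. An \emph{$\varepsilon$-run on $I$} is a non-empty path with no edge $0_i$ for $i\notin I$, together with non-negative real values for the counters in $I$. For $i\in I$, an edge $\pm_i$ moves counter $i$ by an amount in $[2^{-\varepsilon},2^\varepsilon]$, an edge $0_i$ requires the value $0$, and nothing else changes. The run is \emph{exact} if $\varepsilon=0$ and the values are integers. Its \emph{summary} $(q,x,q',x',w)$ lists the first and last states and values, and the numbers $w_i^+,w_i^-$ of edges $+_i,-_i$ for every $i\le k$.

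\begin{lemma}\label{lem:round}
The path of a $\frac12$-run on all counters from $(\qinit,0)$ is followed by a $2$-fair run.
\end{lemma}
\begin{proof}
Given an $\varepsilon$-run with $\varepsilon\le\frac12$, multiply its values by $2^\varepsilon$, so that amounts lie in $[1,2^{2\varepsilon}]\subseteq[1,2]$. If a counter has so far gained $U$ and lost $U'$, give it the value $\lfloor U\rfloor-\lfloor U'\rfloor$. This is non-negative, is $0$ at zero exits, and moves by $1$ or $2$. For a move by $2$, fire the counter conversion alone and then fire everything enabled. \qed
\end{proof}

\begin{lemma}[standard]\label{lem:walk}
A walk using $E$ distinct edges of a directed multigraph can be reordered, with the same endpoints, as $\pi_0C_1^{m_1}\pi_1\cdots C_t^{m_t}\pi_t$, where the paths $\pi_j$ and cycles $C_j$ have total length $O(E^2)$.
\end{lemma}
\begin{proof}
Cut the walk at the first visit to each vertex and erase the loops in each part. What remains has length $O(E^2)$ and visits the same vertices. The erased edges form a circulation, hence a sum of multiples of at most $E$ simple cycles. Reinsert these. \qed
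\end{proof}

\noindent\textbf{Parameters.} Let $N\ge4$ and let $\delta$ be a small power of $2$. Let $\Lambda$ be the least power of $2$ with $\Lambda\ge s\delta^{-1}\log N$, and $\gamma$ the greatest with $\gamma\le\delta/\log\Lambda$. Put $T=\Lambda^{c_0}$ for a large integer $c_0=c_0(k)$. Write $a\approx b$ for $a=2^{\pm O(\delta)}b$, coordinatewise; only $0$ is $\approx0$.

Hidden constants depend only on $k$ and on the constants hidden in the hypotheses. They never depend on $s$ or $N$, nor, except in space bounds, on $\delta$. Only finitely many arise, and $\delta$ is fixed last, small compared with all of them.

A \emph{gauge} is a map $\varphi$ of $\{0\}\cup[1,\infty)$ to itself that fixes $0$ and $1$ and satisfies
\[\log\frac{\varphi(b)}{\varphi(a)}=(1\pm O(\gamma))\log\frac ba\qquad(1\le a<b).\]
A gauge may change $N$ by a factor $N^\gamma$. It is nevertheless almost additive:
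\begin{equation}\label{eq:add}
\varphi(v_1+\dots+v_t)\approx\varphi(v_1)+\dots+\varphi(v_t)\qquad\text{for }t=O(T).
\end{equation}
Indeed, with $p_j=v_j/\sum_lv_l$, the ratio of the two sides is $\sum_jp_j^{1\pm O(\gamma)}=t^{\pm O(\gamma)}$, and $\gamma\log t=O(\delta)$.

\medskip\noindent\textbf{Claims.} A \emph{claim on $I$} is a tuple of the same form as a summary, with entries in $\{0\}\cup[1,N^{O(1)}]$. Gauges act on claims entrywise. A claim or run is \emph{active} if $x_i=O(w_i^++w_i^-)$ for all $i\in I$. We use five rules.
\begin{description}
\item[Step.] Infer the summary of an exact one-edge run with $x=0$.
\item[Blur.] From $F$ infer any $F'\approx\varphi(F)$, where $\varphi$ is a gauge.
\item[Lift.] Extend a claim on $I\setminus\{i\}$ to $I$ by values $x_i\ge1$ and $x_i'$ with $x_i'+w_i^-\approx x_i+w_i^+$, provided that $w_i^-\le(\frac23+O(\delta))x_i$ or $x_i'=w_i^+=0$.
\item[Join.] Take $O(T)$ claims on $I$ such that each but the last is active and ends in the state where the next begins, with values matching up to $\approx$. Infer a claim that has, up to $\approx$, the outer endpoints and the sum of the $w$'s.
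\item[Loop.] From an active $(q,x,q,x,w)$ infer $(q,x,q,x,mw)$, for real $m=\Omega(\Lambda^2)$.
\end{description}
A claim is \emph{derivable} if it has a derivation of height $O(1)$. Thus a statement about derivable claims is made for each bound on the height and on the constants in the rules.

\begin{lemma}[Completeness]\label{lem:complete}
The summary of an exact run on $I$ whose length and values are at most $N$ is derivable.
\end{lemma}
\begin{proof}
We use induction on $|I|$, in the manner of Rackoff \cite{Rac78}. Repeatedly cut off a \emph{round}: a shortest non-empty prefix in which every $i\in I$ moves at least $x_i/2$ times, where $x$ is the value at the start of that prefix. Rounds are active. A tail may be left over.

Consider a round or a non-empty tail. If it starts at $x=0$, it is one edge and Step applies. Otherwise some $i\in I$ moves fewer than $x_i/2$ times before the last edge. Then there is no edge $0_i$, and $w_i^++w_i^-\le\lceil x_i/2\rceil$. So $w_i^-\le\frac23x_i$, unless $x_i=w_i^-=1$ and $x_i'=w_i^+=0$. The induction hypothesis and Lift apply.

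The \emph{type} of a round is its summary with each non-zero entry $v$ replaced by $\lfloor\delta^{-1}\log v\rfloor$, zeros being recorded separately. There are $\Lambda^{O(1)}$ types. Regard each as an edge between its rounded endpoints. The rounds then form a walk, which we reorder by Lemma~\ref{lem:walk}, using one representative round of each type. Treat each $C_j^{m_j}$ with $m_j\ge\Lambda^2$ by Join and Loop, and write out the other powers. With the tail this leaves at most $T$ claims, and one Join finishes the derivation. \qed
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If $F$ is derivable and $\varphi$ is a gauge, then some $O(\delta)$-run has summary $\approx\varphi(F)$.
\end{lemma}
\begin{proof}
We first record a way of gluing runs.
\begin{itemize}
\item[(G)] The final values of an active $O(\delta)$-run can be replaced by any values $\approx$ to them, leaving an $O(\delta)$-run with the same path and initial values.
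\end{itemize}
Suppose the final value of a counter is to be multiplied by $g\approx1$. Let $A$ be the total amount it moves, and $A_t$ the amount up to time $t$. Its values are $O(A)$, by activity, and there is nothing to do if $A=0$. Multiply the value at time $t$ by $1+(g-1)A_t/A$. Zeros and signs are kept, and each amount changes by a factor $1\pm O(\delta)$. This proves (G).

We now use induction on the height, for all gauges at once.
\begin{description}
\item[Step, Blur.] Gauges fix $0$ and $1$, compose, and preserve $\approx$.

\item[Lift.] Take the run for the premise. Give its edges $+_i$ equal amounts with total $\varphi(w_i^+)$, and likewise for $-_i$. These amounts are $\approx1$. If $x_i'=w_i^+=0$, start counter $i$ at $\varphi(w_i^-)\approx\varphi(x_i)$; it ends at $0$. Otherwise start it at $\varphi(x_i)$. Since $\varphi(w_i^-)\le\frac34\varphi(x_i)$, it stays positive. With $Y=\varphi(x_i)+\varphi(w_i^+)$, it ends at $Y-\varphi(w_i^-)\ge Y/4$. By (\ref{eq:add}) this differs from $\varphi(x_i')$ by $O(\delta)Y$, as required.

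\item[Join.] Take the runs for the premises under $\varphi$. Gauges preserve activity, so (G), used once on each run but the last, makes them consecutive. The counts are right by (\ref{eq:add}).

\item[Loop.] The map $\psi(v)=\varphi(mv)/\varphi(m)$ is a gauge, and so is $\varphi_\theta=\varphi^{1-\theta}\psi^\theta$ for $0\le\theta\le1$, with the same constant as $\varphi$. Put $H=\lceil\log N\rceil$. Take runs for the premise under $\varphi_0,\varphi_{1/H},\dots,\varphi_{1-1/H}$, then $\lceil\varphi(m)\rceil$ runs under $\psi$, and then the first $H$ runs in the opposite order. For $x_i\ne0$ we have $|\log\psi(x_i)-\log\varphi(x_i)|=O(\gamma\log N)$. So neighbouring endpoints agree up to $\approx$, and (G) joins the runs. The outer endpoints are $\approx\varphi(x)$.

As $\varphi(m)\ge\sqrt m=\Omega(H/\delta)$, the middle runs have total counts $\approx\varphi(m)\psi(w)=\varphi(mw)$. Both $\varphi(w)$ and $\psi(w)$ are at most $\varphi(mw)/\sqrt m$, so the other $2H$ runs add only $O(\delta)\varphi(mw)$. \qed
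\end{description}
\end{proof}

These two lemmas already show that Theorem~\ref{thm:sim} is optimal up to the exponent of $m$, since one exact counter accepts the following language.

\begin{corollary}
Suppose a $k$-counter machine whose head never moves left accepts $\{a^jb^j\mid j\ge1\}$ $2$-safely, within the bound $N$ for all $j\le m$. Then $\log\log N=\Omega(m^{1/(2k)})$ as $m\to\infty$.
\end{corollary}
\begin{proof}
For each $j\le m$ take a shortest accepting exact run within the bound, and let $(q_j,x^j)$ be its configuration on first reaching a $b$. Here $s=O(m)$, and we replace $N$ by $s(N+1)^k$ so that it also bounds lengths. Classify $j$ by $q_j$, the zeros and the order of $x^j$, and the numbers $\lfloor\gamma^{-1}\log(1+g)\rfloor$, where $g$ ranges over the consecutive gaps among $0$ and the logarithms of the non-zero $x_i^j$. For fixed $\delta$ there are $O(\log m+\log\log N)^{2k}$ classes.

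If $j\ne l$ share a class, corresponding gaps differ by at most $\gamma(1+g)$, so $\varphi(x^j)\approx x^l$ for some gauge. The two lemmas give an $O(\delta)$-run that reads $a^j$ and ends in $q_j$ with values $\approx x^l$. It starts at $0$, so it is active, and by (G) it can end at $x^l$ exactly. Continue with the run on $b^l$. By Lemma~\ref{lem:round} a $2$-fair run accepts $a^jb^l$, a contradiction. So there are at least $m$ classes. \qed
\end{proof}

\section{Compression of Long Chains}\label{sec:comp}
Up to Blur, a claim will fit in the space we have. A Join, however, may have too many premises to count, and rounding after each would accumulate too much error. We therefore replace a long product by a short expression with powers.

Fix a constant $K$ and a set of $s'$ labels. A \emph{frame} is a label with a $K$-tuple of reals, a \emph{link} is a pair of frames, and a \emph{chain} is a sequence of frames, also viewed as its word of links. A link is \emph{$\lambda$-close} to a link $\ell$ if it has the same labels and each difference of two of its $2K$ entries is within $\lambda|D|$ of the corresponding difference $D$ of $\ell$. For a word $e$ of links, $[e]_\lambda$ is the set of pairs of end frames of chains whose links are $\lambda$-close to those of $e$.

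We use McShane's theorem \cite{McS34}: a real $\lambda$-Lipschitz function on a subset of a pseudometric space has a $\lambda$-Lipschitz extension to the whole space.

\begin{lemma}[Compression]\label{lem:compress}
Let $0<\lambda\le\frac12$ and $R\ge2$. Let $Z$ be a chain with integer entries in $[0,R]$ and between $1$ and $R$ links. Then the pair of end frames of $Z$ lies in $[e]_\lambda$ for some expression $e$ of depth $O(K)$, built from links of $Z$ by products of at most $V=(s'\lambda^{-1}\log R)^{O(1)}$ factors and powers with exponent at most $R$.
\end{lemma}
\begin{proof}
A \emph{thread} picks one entry from each frame, and its \emph{length} is the total variation of its values. Threads are \emph{$\eta$-separated} if the length of each is less than $\eta$ times the distance from its set of values to that of any other. We prove, by downward induction on $r$, that there are $\eta,\mu\in[\lambda^{O(1)},\lambda]$ such that each $Z$ with $r$ $\eta$-separated threads has an expression $e$ with $[Z]_\mu\subseteq[e]_\lambda$. This is vacuous for $r=K+1$, and $r=1$ gives the lemma. Each step will add $O(1)$ to the depth.

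Let $\eta',\mu'$ work for $r+1$. Put $\mu=c\mu'\eta'$ for a small constant $c>0$, and $\eta=\mu\eta'$. Let the threads $\theta_1,\dots,\theta_r$ of $Z$ have lengths $\ell_a$ and mutual distances $\Delta_{ab}$, so that
\begin{equation}\label{eq:sep}
\ell_a/\eta'<\mu\Delta_{ab}\qquad(a\ne b).
\end{equation}

\noindent\textbf{Blocks.} Repeatedly cut off a \emph{block}: a shortest non-empty prefix of links without $r+1$ $\eta'$-separated threads. The induction hypothesis covers any tail left over, which we set aside as a final factor. It also covers a block minus its last link, if that is non-empty. So each block $P$ has an expression $e_P$ with $[P]_{\mu'}\subseteq[e_P]_\lambda$.

\medskip\noindent\textbf{Wires.} Let a block $P$ go from $z$ to $z'$, and let $d(i,j)$ be the least length of a thread from entry $i$ of $z$ to entry $j$ of $z'$. Connect any two entries of equal or adjacent frames of $P$ by an edge whose length is their absolute difference. Distances in this graph are the usual ones within a frame, and are given by $d$ between the ends. Adding offsets to the entries keeps all links $\mu'$-close exactly when the offsets are $\mu'$-Lipschitz on the graph. By McShane's theorem, $(z+\xi,z'+\xi')\in[P]_{\mu'}$ whenever $\xi$ and $\xi'$ are $\mu'$-Lipschitz on $z$ and $z'$ and $|\xi'_j-\xi_i|\le\mu'd(i,j)$ for all $i,j$.

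Go through the pairs $(i,j)$ by increasing $d(i,j)$. Keep a pair unless some kept $(i',j')$ has $|z_i-z_{i'}|\le3d(i,j)/\eta'$. Call the kept pairs \emph{wires}. Their shortest threads are $\eta'$-separated, so there are at most $r$ wires. For every pair $(i,j)$ there is a wire with no larger $d$ whose two ends are within $5d(i,j)/\eta'$ of $z_i$ and $z'_j$. As $c$ is small, the triangle inequality gives:
\begin{itemize}
\item[(W)] If $\xi,\xi'$ are $O(\mu)$-Lipschitz on $z,z'$, and $|\xi'_j-\xi_i|=O(\mu)d(i,j)$ on the wires, then $(z+\xi,z'+\xi')\in[P]_{\mu'}$.
\end{itemize}
Let wire $a$ be the wire obtained in this way for the ends of $\theta_a$ in $P$. By (\ref{eq:sep}) these $r$ wires are distinct, so there are no others.

\emph{Route} $a$ follows wire $a$ of the first block, moves within the boundary frame to the start of wire $a$ of the next block, and so on. Its \emph{legs} are thus wires, of length $d$, and transfers, whose length is their absolute displacement. Its total length is at most $11\ell_a/\eta'$, and the ends of its legs lie within $5\ell_a/\eta'$ of the values of $\theta_a$.

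\medskip\noindent\textbf{Reordering.} Round an integer $D$ to its sign and, if $D\ne0$, to $\lfloor\mu^{-1}\log|D|\rfloor$. The type of a boundary frame consists of its label, its rounded differences, and the entries at which each route arrives and leaves. The first and last frames get types of their own. The type of a block consists of its two boundary types and the rounded length and displacement of each wire. There are $(s'\lambda^{-1}\log R)^{O(1)}$ types, and the blocks form a walk on boundary types. Reorder it by Lemma~\ref{lem:walk}, and replace each block type by $e_P$ for one representative $P$. This is the expression $e$.

\medskip\noindent\textbf{Verification.} Let $Y$ be a chain whose links are $\mu$-close to those of $Z$. The displacement of a leg in $Y$ differs from that in $Z$ by at most $\mu$ times its length. Match the blocks of the new walk bijectively with old blocks of the same type, and do likewise for boundaries. Start route $a$ where it starts in $Y$, and give each new leg the displacement that the matched old leg has in $Y$. The displacements have only been permuted, so the route ends exactly where it ends in $Y$.

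Use the end frames of $Y$ as end frames. In each inner boundary, the routes prescribe at most $2r$ entries. Consider their offsets from the matched old frame of $Z$. The two offsets on route $a$ differ by at most $\mu$ times the distance of their entries. Each is within $O(\ell_a/\eta')$ of the offset at the start of the route, and the starting offsets of routes $a\ne b$ differ by $O(\mu)\Delta_{ab}$. Entries on these two routes are at least $\Delta_{ab}/2$ apart. By (\ref{eq:sep}) the offsets are therefore $O(\mu)$-Lipschitz, and we extend them to the whole frame.

Each new boundary now has $O(\mu)$-Lipschitz offsets from every frame of its type, and each wire displacement is within $O(\mu)d$ of that in the representative block $P$. By (W), consecutive new boundaries form a pair in $[P]_{\mu'}\subseteq[e_P]_\lambda$, as required. \qed
\end{proof}

\section{Simulation in Small Space}\label{sec:alg}
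Assume from now on that $s=2^{O(S)}$ and $N=\exp_3(O(S))$, and that edges of the control graph can be recognised in space $O(S)$. Then $\log\Lambda$ and $1/\gamma$ are $2^{O(S)}$.

\medskip\noindent\textbf{Short descriptions.} A \emph{float} is a number $a2^b$ with integers $a,b$ of $O(S)$ bits. The sign of a sum of $O(1)$ floats is computable in space $O(S)$: either the largest term dominates, or the two largest have nearby exponents and can be added exactly. Hence such a sum can be rounded to a float with relative error $2^{-O(S)}$. Also, Fourier--Motzkin elimination decides in space $O(S)$ any constant-size linear system with bounded integer coefficients and such sums on the right.

The \emph{positions} of a claim are an origin $0$ and the numbers $\delta^{-1}\log v$ for its non-zero entries $v$. Write $F\sim F'$ if the claims have the same states and zeros, and each difference $D$ of positions of $F$ changes by $O(\gamma|D|+1)$ in $F'$. By piecewise linear interpolation, this says, up to constants, that $F'$ follows from $F$ by Blur. A claim or link is \emph{short} if its least position or entry is $0$ and the gaps between consecutive ones, in sorted order, are integer floats. Rounding the gaps shows that every claim is $\sim$ to a short one.

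\begin{lemma}\label{lem:alg}
There is a non-deterministic procedure using space $O(S)$ that outputs only derivable short claims and, for every derivable $F$, can output some $\hat F\sim F$. (The constants in the derivations of the outputs may be larger than those for $F$.)
\end{lemma}
\begin{proof}
We use induction on the height. The procedure guesses the last rule and a short conclusion, and obtains premises by calling the procedure for smaller height. Step is checked directly, and Blur needs no work.
\begin{description}
\item[Lift.] The side conditions survive Blur, by (\ref{eq:add}). Check them on the guessed conclusion, to accuracy $\delta$ relative to the largest number involved. Check that its restriction to $I\setminus\{i\}$ is $\sim$ to a recursive output.

\item[Loop.] Obtain an active recursive output. Test whether some instance of Loop has its premise $\sim$ to this output and its conclusion $\sim$ to the guess. On positions, Loop says that $x$ and $x'$ agree and that the non-zero counts are shifted by one sufficiently large amount. So this is a linear system of the kind above.

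\item[Join.] Consider an instance $F_1,\dots,F_t$ whose conclusion has counts $W$. Let $F_j$ have final values $x^j$ and counts $w^j$, let $x^0$ be the initial values, and put $w^0=0$. Form a chain whose $j$th frame contains the origin, the integer parts of the positions of $W,x^j,w^j$, the index $j$, and the \emph{tallies}
\[\sum_{l\le j}\left\lfloor\frac T\delta\cdot\frac{w^l}{W}\right\rfloor,\]
one for each non-zero coordinate of $W$. The label records the state, the zeros (whose entries are put at the origin), and a mark if $j=t$. The entries and $t$ are at most $R=\Lambda^{O(1)}$.

A link of real frames describes a claim, positions being read from the origin. Call the link \emph{legal} if:
\begin{enumerate}
\item the origin and $W$ are unchanged, the index rises by $\approx1$, and the first label is unmarked;
\item its claim is derivable, and is active unless the second label is marked;
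\item its counts $w$ are $O(W)$, and each tally rises by $2^{\pm O(\delta)}(T/\delta)\,w/W\pm O(1)$.
\end{enumerate}
The links of our chain are legal. Conversely, take a legal chain along which the index rises by $O(T)$ and each tally by $\approx T/\delta$. It is an instance of Join, because condition 3 sums to $\sum_jw^j/W=1\pm O(\delta)$.

A link that is $O(\gamma)$-close to a legal one is legal, with larger constants. For condition 2, use Blur. For condition 3, a ratio $\rho=w/W$ becomes $\rho^{1\pm O(\gamma)}$, which is $\approx\rho$ if $\rho\ge\delta/T$ and is $O(\delta/T)$ otherwise.

Apply Lemma~\ref{lem:compress} with $\lambda=\gamma$. Both $V$ and $\log R$ are $2^{O(S)}$. The procedure guesses an expression of this shape and evaluates it as it goes. A value is a pair of labels and a system of \emph{difference bounds} $y_a-y_b\le D_{ab}$ on the $2K$ entries of two frames (see \cite{BIK13} for such relations).

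At a leaf, guess a short link and verify that it is legal, establishing derivability by comparison with a recursive output. The ratio in condition 3 is needed only when it is at least $\delta/T$, and then the corresponding difference of positions has $O(S)$ bits. Take the bounds that express $O(\gamma)$-closeness to this link. For a correct guess they admit every link $\gamma$-close to the true one.

To compose two values, match the labels and compute shortest paths in the joint constraint graph on $3K$ variables, rejecting on a negative cycle. Then round each bound $D$ upwards to a float that is at most
\[r_\beta(D)=\max(2^\beta D,2^{-\beta}D).\]
Evaluate products from left to right. Evaluate powers by squaring and multiplying, guessing the bits of the exponent one at a time. Roundings are nested at most $h=O(V+\log R)$ deep, and we take $\beta=\gamma/h$. The bounds can be kept multiples of $\gamma$ and have magnitude $(VR)^{O(1)}$, so floats suffice. Only $O(1)$ values are stored at once.

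Rounding upwards loses no solution. To see what it adds, let $X^\alpha$ be the system $X$ with $r_\alpha$ applied to its bounds. For $\alpha\ge0$ the map $r_\alpha$ is monotone and subadditive, and $r_\alpha r_\beta=r_{\alpha+\beta}$. Comparing path weights gives $(X\circ Y)^\alpha\subseteq X^\alpha\circ Y^\alpha$ whenever there is no negative cycle. By induction, each solution of the final system is the pair of ends of a chain satisfying the leaf systems relaxed by $r_{h\beta}=r_\gamma$. That chain is legal.

Finally, test whether the final system has a solution in which the index rises by $O(T)$, the tallies rise by $\approx T/\delta$, and the claim formed by the endpoints and $W$ is $\sim$ to the guessed conclusion. This is again a linear system. If it is solvable, the guess follows by Join and Blur. For the given instance, Lemma~\ref{lem:compress} provides guesses that make it solvable. \qed
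\end{description}
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $M$ accept $L$ $B$-safely within $N_0=\exp_3(O(S))$, where $B\ge2$. On input $u$, take the control graph of $M$ on $u$ and some $N=\exp_3(O(S))$ with $N\ge s(N_0+1)^k$. Run the procedure of Lemma~\ref{lem:alg} for the constants of Lemma~\ref{lem:complete}. Accept if it outputs a claim on all counters from $(\qinit,0)$ to $\qend$.

If $u\in L$, a shortest accepting exact run within $N_0$ has length at most $N$. Its summary is derivable, so we can accept. If we accept, Lemma~\ref{lem:sound} gives an $O(\delta)$-run from $(\qinit,0)$ to $\qend$, and Lemma~\ref{lem:round} turns it into an accepting $2$-fair run. This run is $B$-fair, so $u\in L$. Hence $L\in\NSPACE(S)$.

The opposite inclusions follow from Theorem~\ref{thm:sim}, and the statement on $\mathsf{PSPACE}$ from Savitch's theorem \cite{Sav70}. \qed
\end{proof}

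\begin{remark}
Fix any $r$. If $\delta$ is small enough, then $2^{2\varepsilon}\le1+1/r$ in Lemma~\ref{lem:round}. The run built there skips no update, and doubles at most one of any $r$ consecutive updates of a given counter in a given direction. Safety against these runs alone therefore already forces $L\in\NSPACE(S)$.
\end{remark}

\noindent\textbf{Conclusion.} Under any finite fairness bound $B\ge2$, the Minsky encoding into \APA{} supports sound universal computation, and counters bounded by $N$ are worth $\Theta(\log\log\log N)$ bits of work space. We leave open the least number of counters needed, and whether deterministic machines give exactly $\mathsf{DSPACE}(S)$.

\end{document}
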